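# Dantzig's rule is exponential in the worst case, and PSPACE-complete to predict, on the aggregate production model with bounds on inventory and backordering

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the network simplex method on the single-item, $T$ period aggregate production model with linear costs, regular and overtime production, and bounded inventory and backorders. From a suitably chosen basic feasible solution, Dantzig's rule makes $2^{\Omega(T)}$ nondegenerate pivots, however ties are broken. When the starting solution is part of the input, it is PSPACE-complete to decide whether the optimal plan returned by the method uses all the overtime of a given period. Our starting solutions carry both inventory and backorders in some periods.

**Keywords:** Aggregate scheduling, network simplex method, computational complexity

## Introduction

Bowman [3] treated production scheduling as a transportation problem, and Posner and Szwarc [9] added backordering. Erenguc and Tufekci [5] allowed time varying costs and bounds on inventory and backorders. They gave an $O(T^2)$ greedy algorithm and found it much faster than a network simplex code. They also left open whether the network simplex, out-of-kilter or flow augmentation method is polynomially bounded on the standard network of their model.

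Some positive answers have appeared since. Ahuja and Hochbaum [2] implemented flow augmentation for linear cost lot sizing in $O(T\log T)$ time. Tarjan [10] designed a polynomial simplex rule for planar networks, and Orlin [8] designed one for all networks. These results do not cover the textbook simplex method, which follows Dantzig's rule and enters a variable with the most favorable reduced cost.

That rule is exponential on general linear programs (Klee and Minty [7]) and on general networks (Zadeh [11]). Disser and Skutella [4] showed that its behavior on networks is NP-hard to predict. Adler, Papadimitriou and Rubinstein [1] conjectured PSPACE-completeness for linear programs, and Fearnley and Savani [6] proved results of this kind using Markov decision processes.

The networks in [4] and [11] are built from nested Wheatstone bridges. The production network contains no such bridge. It is a path with one source node attached, and it has only $O(T^2)$ cycles. One might therefore expect Dantzig's rule to be efficient on it.

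We show that both the exponential lower bound and PSPACE-completeness hold on this network. This answers the question of [5] in the negative for Dantzig's rule with an arbitrary starting basis.

The mechanism comes from the two bounds introduced in [5]. A period in which inventory and backorders are both near their upper bounds behaves like a concave cost. The simplex method could repair such a period in one pivot, but it defers the repair while better pivots exist. From these concave costs we build a binary counter, and then a Boolean circuit that is evaluated once per count. The plan of coupling a clock to an iterated circuit is that of [6], but our components are different.

## Problem statement

In period $t$, let $r_t$ and $o_t$ denote regular and overtime production, $I_t$ ending inventory, $B_t$ backorders and $d_t$ demand. The model of [5] is

$$
\begin{aligned}
\text{(P1)}\quad \text{Minimize}\quad & \sum_{t=1}^{T}(a_tr_t+w_to_t)+\sum_{t=1}^{T-1}(h_tI_t+b_tB_t),\\
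\text{subject to}\quad & r_t+o_t+I_{t-1}-B_{t-1}-I_t+B_t=d_t,\\
& 0\le r_t\le R_t,\quad 0\le o_t\le O_t,\quad 0\le I_t\le S_t,\quad 0\le B_t\le\beta_t,
\end{aligned}
$$

where $I_0=B_0=I_T=B_T=0$, $0<a_t<w_t$ and $h_t,b_t>0$. Its network has one node per period and one source node. Bases are spanning trees.

The *gain* of a nonbasic variable is the rate at which the cost falls when the variable leaves its bound. *Dantzig's rule* enters a variable of largest gain. An iteration that carries the entering variable to its opposite bound also counts as a pivot.

If the bounds are written with slack variables, gains are the negatives of the usual reduced costs. Our results therefore apply equally to the ordinary simplex method on that form, and on the equivalent transportation form in [5].

## A piecewise linear representation

We work with an auxiliary problem (P2). It has a row of *stations*, with one or more *links* between consecutive stations. Each station produces, at no cost, an amount between zero and its capacity. Total production is fixed. The *stock* of a link is the total production to its left, plus a constant. Each link has a continuous piecewise linear cost as a function of its stock. These costs need not be convex, and their sum is to be minimized.

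A station is *empty* or *full* if it is at the corresponding bound, and *open* otherwise. A link is *pinned* if its stock is at a breakpoint. A plan is *simple* if either

1. exactly one station is open and no link is pinned, or
2. exactly two stations are open, exactly one link is pinned, and this link lies between them.

There are two kinds of *move* from a simple plan. An empty or full station may exchange production with the open station, which in case 2 is the one on its own side of the pinned link. In case 2 the two open stations may also exchange production with each other. A move ends as soon as a station reaches a bound or a link reaches a breakpoint. If only one such event ends it, the new plan is simple. The gain of a move is the rate at which it lowers the cost.

**Lemma 1.** *Suppose that no slope in (P2) drops by more than $\theta\ge0$ at a breakpoint. One can construct in polynomial time an instance of (P1), with $T$ linear in the number of links and breakpoints, that has the following properties.*

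*(i) Each simple plan corresponds to a nondegenerate basic feasible solution, in which the station productions are overtime variables.*

*(ii) Each move corresponds to a pivot with the same gain. Every other pivot has gain at most $\theta$.*

*(iii) Suppose that in a simple plan no move has positive gain and every stock is below all breakpoints of its link. Then the remaining simplex pivots leave production unchanged.*

**Proof.** Give each link one extra convex breakpoint above its attainable stocks. Let $H$ exceed $|y-s|$ whenever $y$ is an attainable stock and $s$ a breakpoint of the same link. List all breakpoints, link by link from left to right, and attach the $t$-th to the end of period $t$. Each station then falls in a period of its own.

Suppose that breakpoint $s$ is attached to period $t$ and that the slope changes there by $g$. Put $h_t=b_t=|g|/2$, $S_t=2H$ and $\beta_t=H$. Represent the stock $y$ by

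$$
\begin{aligned}
I_t&=(y-s)^+, & B_t&=(s-y)^+ &&\text{if } g>0,\\
I_t&=2H-(s-y)^+, & B_t&=H-(y-s)^+ &&\text{if } g<0.
\end{aligned}
\tag{1}
$$

In both cases $I_t-B_t$ equals $y$ plus a constant, and $h_tI_t+b_tB_t$ equals $(g/2)|y-s|$ plus a constant. The objective of (P2) is therefore the sum of these costs and an affine function of the station productions. Let $\kappa_v$ be the coefficient of station $v$ in that function.

Choose $M>1+\max|\kappa_v|+\sum|g|$. In the period of station $v$, overtime has the capacity of $v$ and cost $M+\kappa_v$. In every other period put $O_t=1$, $w_t=2M$ and $o_t=0$. In all periods put $a_t=1$ and $r_t=R_t=4H$. Define $d_t$ by the balance equation. It is positive and does not depend on the plan.

If $y\ne s$, exactly one variable in (1) is strictly between its bounds. If $y=s$, neither is. Hence, for a simple plan, the variables strictly between their bounds form a spanning tree. This proves (i).

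Every tree path from the source has cost strictly between $1$ and $2M$. So regular time, and overtime outside the stations, have negative gain. If $y\ne s$, the nonbasic variable of (1) forms a cycle with its partner and has gain $-g\le\theta$. If $y=s$, its two variables move the stock up and down respectively, in agreement with (1). These last pivots, together with those on station variables, are exactly the moves. Since $|y-s|<H$, the ratio test ends them at the same point. This proves (ii).

In (iii), the only variables with positive gain are the $B_t$ with $g<0$. For these $B_t=H<I_t$. The pivot lowers both variables by $H$ and leaves the tree unchanged, so it affects no other gain. □

Define *prices* $p(v)$, up to a common constant, as follows: for $u$ to the left of $v$, the difference $p(u)-p(v)$ is the sum of the slopes of the links between them. Transferring production from any station $u$ to any station $v$ then has gain $p(u)-p(v)$. If a link becomes pinned during a transfer, we use the slope that it is about to enter.

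Fix $A>0$ and let $\theta=A/2$. Call the pair $(u,v)$ *dominant* if $p(u)-p(v)\ge A$ and, among the stations other than $u$ and $v$, every full one has price below $p(u)$ and every empty one has price above $p(v)$.

**Lemma 2.** *Consider a simple plan in which $u$ is not empty, $v$ is not full, and no other station is open. If a link is pinned, suppose that the plan was reached by an improving transfer from $u$ to $v$. If $(u,v)$ is dominant, Dantzig's rule transfers production from $u$ to $v$.*

**Proof.** This transfer is a move with gain at least $A>\theta$. If a link is pinned, the reverse move has negative gain. A full station $z\ne u,v$ has gain $p(z)-p(u)$ or $p(z)-p(v)$. An empty one has gain $p(u)-p(z)$ or $p(v)-p(z)$. All of these are less than $p(u)-p(v)$. □

## A production plan that counts in binary

The *clock* has levels $k=1,\dots,n$. Level $k$ has four stations $U_k,D_k,D'_k,U'_k$, each of capacity $\Delta_k=100^{k-1}\Delta_1$. Here $\Delta_1\ge200n$ is a multiple of 4. With links written in Greek letters, the row is

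$$
U_n\,\alpha_n\,D_n\,\gamma_n\cdots U_1\,\alpha_1\,D_1\,\gamma_1\;[\text{core}]\;\gamma'_1\,D'_1\,\alpha'_1\,U'_1\cdots\gamma'_n\,D'_n\,\alpha'_n\,U'_n .
$$

The *core* is a further row of links and stations. It is absent in Theorem 1 and holds the circuit in Theorem 2.

Level $k$ is *charged* if $U_k,D'_k$ are full and $D_k,U'_k$ are empty. It is *discharged* in the opposite state. Total production is that of the all-charged plan plus one *spare unit*.

The stock of a link in the left half is the production to its left, minus the all-charged value of that production. The stock of a link in the right half is the all-charged production to its right, minus the present production there. Ignoring the spare unit, if each level is charged or discharged, then $\gamma_k$ has stock $0$, and $\alpha_k$ has stock $0$ or $-\Delta_k$ respectively. We call such links *at rest*.

Put

$$
\varepsilon_j=8^j,\qquad A=8^{2n+1},\qquad c=2A-1,\qquad V_k=12A+k,\qquad \rho_k=20(2n-k).
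$$

The slope of a link at stock $y$ is the sum of the terms of Table 1 that are present at $y$. Terms on $\gamma_{n+1}$ are omitted. A primed link has the same slope function as its unprimed partner.

**Table 1.** Slope terms of level $k$

| Term | Link | Amount | Present when |
|---|---|---|---|
| Base | $\alpha_k$ | $2A$ | always |
| | $\gamma_k$ | $-2A$, or $-A$ if $k=1$ | always |
| Handicap | $\gamma_k$ | $\varepsilon_{2k-1}$ | $y<40n+2k$ |
| | $\alpha_k$ | $-\varepsilon_{2k}$ | $-2k<y<2k$ |
| Boost, $q=1,2,3$ | $\alpha_k$ | $V_k$ | $\rho_k+4q-\Delta_k<y<-\Delta_k/2$ |
| | $\alpha_k$ | $V_k$ | $\rho_k+4q<y<(3q-2)\Delta_k$ |
| | $\gamma_{k+1}$ | $-V_k$ | $\rho_k+4q-2<y<3q\Delta_k$ |
| Reversal | $\alpha_k$ | $-2c$ | $y>10\Delta_k$ |
| | $\gamma_k$ | $c$ | $y>12\Delta_k$ |
| | $\gamma_{k+1}$ | $c$ | $y>13\Delta_k$ |

The handicaps make the lowest charged level act first. The reversals cause lower levels to be recharged once their stocks are large. The boosts protect the recharged levels while the stocks come down again.

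Let $x$ and $x'$ be the stocks of $\gamma_1$ and $\gamma'_1$. Whenever the core has its initial total production, $x'=x-1$. The core must satisfy two conditions.

* **(C1)** Its slopes vanish, and its total production has the initial value, unless both $x$ and $x'$ lie in the zone $Z=(50n,\Delta_1/4)$.
* **(C2)** The sum $\sigma$ of its slopes is at most $0$, and the sum over any subset of its links is at least $-10A$.

We normalize prices to be $0$ at the left end of the core. The base terms alone give $p(U_k)=A$ and $p(D_k)=-A$. Every statement about the left half has a *mirror image* in the right half, obtained by exchanging full with empty, $x$ with $x'$, and $p$ with $-\sigma-p$.

We use two transfers at level $k$. In both, each higher level is charged or discharged.

* The *advance* moves production from $D'_k$ to $D_k$, while $U_k$ is full, $U'_k$ is empty and all lower levels are discharged. It raises $x$ from $1$ to $\Delta_k$. The links $\gamma_i$, $i\le k$, have stock $x$, and the links $\alpha_i$, $i<k$, have stock $x-\Delta_i$.
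* The *postponement* moves production from $U_k$ to $U'_k$, while $D_k$ is full, $D'_k$ is empty and all lower levels are charged. It lowers $x$ from $\Delta_k$ to $1$. The links $\gamma_i$, $i\le k$, and $\alpha_i$, $i<k$, have stock $x$, and $\alpha_k$ has stock $x-\Delta_k$.

All other links of the left half are at rest. Each transfer begins with the spare unit in the receiving station and ends with one unit left in the sending station. The estimates below hold for $0\le x\le\Delta_k$, so their mirror images cover all values of $x'$.

**Remark 1.** In either transfer, different links of the left half reach breakpoints at different even values of $x$. The small values are among $2i$, $\rho_i+2,\dots,\rho_i+12$ and $40n+2i$. The remaining values for level $i$ lie in $[\Delta_i/2,13\Delta_i]$. There the $\gamma$ links use the multiples $3,6,9,12,13$ of $\Delta_i$, which $\alpha_i$ avoids. None of these values lies in $Z$. The right half therefore reaches breakpoints at odd values of $x$, and the ratio test has no ties.

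To apply Lemma 1, spread each drop in slope that exceeds $A/2$ over at most 100 breakpoints, spaced $1/200$ apart, with integer drops of at most $A/2$. At most one link is inside such an interval at a time, and its slope lies between the two original values. The dominance inequalities are linear in that slope, so it suffices to verify them for the original slopes. Scaling quantities by 200 and costs by 2 makes all data integral.

We need three observations about prices.

**Outer stations.** We have $\sum_{i<j}\varepsilon_i<\varepsilon_j/7$, and all handicaps together amount to less than $A/7$. Consider a station to the left of the active station of the left half, and add the handicaps on the links between the two. These links are at rest and the outermost handicap prevails. The sum is therefore

$$
\le-\tfrac67\varepsilon_{2m}\ \text{ for a full } U_m,\qquad
\ge\tfrac67\varepsilon_{2m-1}\ \text{ for } D_m \text{ and for an empty } U_m. \tag{2}
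$$

**Inner stations.** For $i<k$, let $-\eta_i$ be the sum of all boost and reversal terms of level $i$ that are present in the left half. Let $\chi_i$ be the part of this sum that lies on $\gamma_{i+1}$. Write $[\cdot]$ for an indicator. Apart from handicaps,

$$
p(D_i)=-A+c\,[x>12\Delta_i]-\sum_{l<i}\eta_l\qquad(i\le k), \tag{3}
$$

$$
p(D_k)-p(U_i)=-2A+\chi_i-\sum_{i<l<k}\eta_l\qquad(i<k). \tag{4}
$$

**Sizes of the terms.** The following facts are read from Table 1.

(a) In both transfers $\eta_i\ge0$. Indeed, each positive boost is present only when its negative partner is, and each term $c$ only when $-2c$ is.

(b) We have $-3V_i\le\chi_i\le c$. Moreover, $\chi_i>0$ only if $x>13\Delta_i$, and $\chi_i<0$ only if $\rho_i<x<9\Delta_i$.

(c) In a postponement $\eta_i\le V_i$, and $\eta_i=0$ unless $x\in[\rho_i+2,\rho_i+12]\cup[\Delta_i,13\Delta_i]$. These sets are disjoint for different $i$.

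(d) If $x>\Delta_k/4$, then $p(D_k)=-A$, and for $i<k$ we have $p(D_i)=A-1$ and $p(U_i)=1-A$.

**Lemma 3.** *Throughout an advance, $(D'_k,D_k)$ is dominant if the core stations are disregarded.*

**Proof.** No positive handicap on a moving link is present when $x>42n$. By (3) and (a),

$$
p(D_k)\le-A+2\varepsilon_{2k-1},\qquad\text{and}\qquad p(D_k)\le-A\ \text{ if } x>42n.
$$

Since $\sigma\le0$, the mirror image gives

$$
p(D'_k)\ge A-2\varepsilon_{2k-1},\qquad\text{and}\qquad p(D'_k)\ge A\ \text{ if } x'>42n. \tag{5}
$$

In particular, the gain is at least $A$.

We show that every empty left station has price above $p(D_k)$. For outer stations this follows from (2). For $U_i$, $i<k$, use (4), (a) and (b). If $x>42n$, then $p(D_k)-p(U_i)\le-2A+c<0$. Otherwise the difference is at most $-2A+A/7$.

We next show that every full left station has price below $p(D'_k)$. By (2), a full $U_m$, $m\ge k$, has price at most

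$$
A+2\varepsilon_{2k-1}-\tfrac67\varepsilon_{2k}<A-2\varepsilon_{2k-1}.
$$

An outer $D_m$ has negative price. By (3), so does an inner $D_i$, unless $x>12\Delta_i$. In that case its price is at most $A-1$ and the second bound of (5) applies.

The mirror images of these two statements cover the right half. □

**Lemma 4.** *Throughout a postponement, $(U_k,U'_k)$ is dominant, core stations included.*

**Proof.** The numbers $x$ and $x'=x-1$ lie together in at least one of the three ranges below. In each range we check that the full inner stations $U_i$ have price below $p(U_k)$ and that the empty inner stations $D_i$ have price above $p(U'_k)$.

*Range 1: $x>\Delta_k/4$.* The core slopes vanish. By (d), $p(U_k)\ge A-\varepsilon_{2k}$, and likewise $p(U'_k)\le-A+\varepsilon_{2k}$. Both checks follow from (d).

*Range 2: $\rho_k+12<x<\Delta_k/2$.* The slope of $\alpha_k$ is $2A+3V_k$, and no negative handicap is present on a moving link. By (c), $\sum_l\eta_l\le V_k$. Hence

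$$
p(U_k)\ge A+2V_k,\qquad p(U'_k)\le 9A-2V_k<-A-V_k\le p(D_i).
$$

By (4),

$$
p(U_k)-p(U_i)\ge3V_k+\chi_i-\sum_{i<l<k}\eta_l.
$$

By (b) and (c), at most one of the terms $\chi_i,-\eta_l$ on the right is negative. That term is at least $-3V_{k-1}$, so the difference is positive.

*Range 3: $x<\rho_k+20$.* The core slopes vanish, as do all boosts and reversals of lower levels. The handicap of $\gamma_k$ is present and that of $\alpha_k$ is absent. Thus $p(U_k)$ and $-p(U'_k)$ exceed $A+\frac67\varepsilon_{2k-1}$. All inner prices are less than $A+\frac17\varepsilon_{2k-1}$ in absolute value.

In every range $p(U_k)\ge A-\varepsilon_{2k}$ and $p(U'_k)\le-A+\varepsilon_{2k}$, so the gain is at least $A$. The full station $D_k$ is cheaper than $U_k$ because $\alpha_k$ has positive slope. By (2), so is every full outer station. Also by (2), every empty outer station has price at least

$$
p(U_k)-2A+\tfrac67\varepsilon_{2k+1}>-A+\varepsilon_{2k}.
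$$

Mirror images cover the right half.

Finally, core stations have price $0$ in Ranges 1 and 3. In Range 2 their prices lie strictly between $p(U'_k)$ and $p(U_k)$, by (C2) and $A+2V_k>10A$. □

**Lemma 5.** *Let the core be absent. Suppose that, apart from the spare unit, every level is charged or discharged. Let $k$ be the lowest charged level, and let the spare unit be at $D_k$. Then Dantzig's rule performs a* round*, which discharges level $k$, charges all lower levels and leaves higher levels unchanged. The round ends with the spare unit at $U_k$. If a charged level remains, the next pivot moves this unit to the station $D_j$ of the lowest one.*

**Proof.** By Lemmas 2 and 3 the advance is carried out. It leaves the spare unit at $D'_k$, whose price is $A$.

By (d), the full stations of the lower levels now have price $A-1$, and the empty ones have price $1-A$. Call them *dear* and *cheap* respectively. Each group has total capacity $C=2\sum_{i<k}\Delta_i$. By (2), every other full station has price below $A-1$, and every other empty station has price above $1-A$.

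If $k>1$, the rule therefore moves the spare unit to a cheap station. From then on it enters a full dear station when the open station is cheap, and an empty cheap station when the open station is dear, as long as one exists. The links involved keep stocks above $90\Delta_{k-1}$ and meet no breakpoint. Capacities are even and the open station holds an odd amount, so the ratio test has no ties. The two groups hold $C+1$ units together. The process thus ends with all cheap stations full and one unit in a dear station. The lower levels are now charged.

For every $k$, the station holding the spare unit now has a higher price than every full station. Moving this unit to $U'_k$ meets no breakpoint and so changes no price. By Lemma 4, $U'_k$ is the cheapest empty station. By Lemma 2 the unit is moved there, and the postponement is then carried out.

At its end, Lemma 4 shows that $U_k$ has a higher price than every full station. Moving the spare unit again changes no price. If $j$ is now the lowest charged level, Lemma 3 shows that $D_j$ is the cheapest empty station, and Lemma 2 applies. □

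**Theorem 1.** *For every $n$ there is an instance of (P1) with $T=O(n)$ and positive integer data of $O(n)$ bits, together with a basic feasible solution, from which Dantzig's rule makes at least $2^n$ nondegenerate pivots. This holds however ties are broken.*

**Proof.** Take the clock with no core and $\Delta_1=200n$. Each of its $4n$ links has a bounded number of breakpoints, so Lemma 1 gives an instance of the stated size. Start with all levels charged and the spare unit at $D_1$.

Read charged levels as binary ones, with level 1 least significant. By Lemma 5 each round subtracts one from this number. There are $2^n-1$ rounds, each with at least two pivots. □

## Predicting the plan returned by the simplex method

The core now has stations $1,\dots,m$ of capacity 10 and links $\zeta_0,\dots,\zeta_m$, with station $j$ between $\zeta_{j-1}$ and $\zeta_j$. Initially each of its stations is full or empty. It will execute two kinds of instruction.

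* *Fill:* if exactly $\delta$ of the stations $l+1,\dots,j-1$ are full, make station $j$ full.
* *Empty:* if exactly $\delta$ of the stations $j+1,\dots,l-1$ are empty, make station $j$ empty.

A list of length zero, with $\delta=0$, gives an unconditional instruction.

To encode a fill instruction, measure the stock of $\zeta_i$ as $x$ plus the production of stations $1,\dots,i$. Given a base value $\mu$, add the following slope terms:

* a *barrier* $3A$ on $\zeta_l$, for stocks in $(\mu,\mu+4)$;
* a *barrier* $3A$ on $\zeta_{j-1}$, for stocks in $(\mu+10\delta+2,\mu+10\delta+6)$;
* a *relief* $-2A$ on $\zeta_j$, for stocks in $(\mu-2,\mu+10\delta+18)$.

An empty instruction is encoded by the mirror image of these terms. For it, the stock of a link is measured as $x'$ plus the unused core capacity to the right of the link. The two measures of a stock differ by a constant.

For a program of $L$ instructions, give the $r$-th the base $\mu=50n+100m(r+1)$. Add a term $-4A$ on $\zeta_0$ when $x$ lies in $(50n+50m,\;50n+100m(L+3))$, and on $\zeta_m$ when $x'$ does. Put

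$$
\Delta_1=4\bigl(50n+100m(L+4)\bigr).
$$

We have $|x-x'|\le10m+1$, and all core stocks are within $20m+1$ of $x$. Hence the terms of an instruction are present only when $|x-\mu|<50m$. Different instructions never interact, and both terms $-4A$ are present whenever any instruction term is. It follows that (C1) and (C2) hold, provided that core production changes only through the instructions and that the program as a whole preserves its total.

**Lemma 6.** *During an advance, Dantzig's rule executes the instructions in order, once each. It interrupts the advance for no other purpose.*

**Proof.** When no instruction term is present, all core prices lie strictly between $p(D_k)$ and $p(D'_k)$. Lemmas 2 and 3 then apply. By symmetry it remains to examine one fill instruction.

While the core stations are at bounds, the core stocks are congruent modulo 10. The two barriers and the relief have their breakpoints at residues $\{0,4\}$, $\{2,6\}$ and $\{8\}$ respectively. So the ratio test has no ties, either in this transfer or in the postponement.

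Inside $Z$ the clock links meet no breakpoints, and (3) gives $p(D_k)=-A$ and $p(D'_k)=A-\sigma$. For a core station $v$ it follows that

$$
\begin{aligned}
p(v)-p(D_k)&=5A-(\text{instruction terms to the left of } v),\\
p(D'_k)-p(v)&=5A-(\text{instruction terms to the right of } v).
\end{aligned}
$$

If at most one barrier is present, both differences are positive.

The two barriers overlap exactly when the condition of the instruction holds. While they overlap, the relief is present. Both differences are then at least $A$, with one exception: $p(j)-p(D_k)=-A$. Dominance therefore fails only if the condition holds and $j$ is empty.

In that case it first fails when $\zeta_{j-1}$ is pinned at the start of the second barrier. Station $j$ is on the same side of this link as $D'_k$. Its gain exceeds that of continuing the advance by $A$, and all other gains are smaller than that of continuing. The rule thus transfers production from $D'_k$ to $j$. The stock of $\zeta_j$ stays inside the relief and no moving link meets a breakpoint, so one pivot fills $j$. The tree is unchanged, dominance is restored, and the advance resumes.

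Stocks never decrease during the advance or its interruptions. Each instruction is therefore met exactly once, in the order of the bases. □

**Theorem 2.** *Fix a deterministic tie-breaking procedure for Dantzig's rule that works in polynomial space and prevents cycling. Given an instance of (P1), a starting feasible basis and a period $t$, each of the following questions is PSPACE-complete.*

*(i) Does the optimal plan returned by the method have $o_t=O_t$?*

*(ii) Does the method ever change $o_t$?*

*The hardness reduction is valid however ties are broken.*

**Proof.** Both questions can be answered by running the method while storing only the current basis and the workspace of the tie-breaking procedure.

For hardness, take a polynomial space Turing machine and an input, with configurations encoded in $N$ bits. Construct a circuit of NAND gates whose output gates give the successor configuration, and in which a gate $X$ signals acceptance. A halting configuration is its own successor.

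Represent each input and each gate by a *cell* of two adjacent core stations, exactly one of which is full. The value is 1 if the first station is full. From left to right, place the input cells, the gate cells in topological order, and one flag cell. Initially the inputs hold the starting configuration and all other cells hold 1.

Every complete cell contains one full station. An instruction whose list of stations starts or ends in the middle of a cell can therefore test the value of that cell. Fill instructions test cells on their left, and empty instructions test cells on their right. The program has three parts.

1. For each gate in turn, empty both of its stations. Fill the first if the first argument is 0, and again if the second argument is 0. Then fill the second station if the first is empty.
2. Fill the second flag station if $X=1$, choosing $\delta$ on the assumption that the first flag station is full. Then empty the first flag station if the second is full.
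3. For each input cell in turn, fill both stations. Empty the second if the corresponding output gate is 1. Then empty the first if the second is full.

The program evaluates the circuit, replaces the configuration by its successor and preserves total core production. The first flag station stays full until $X=1$ for the first time. After that the second flag station is full, and part 2 has no further effect.

Take $n=N+1$ and start the clock as in Theorem 1. The resulting instance of (P1) can be written down in polynomial time. Lemma 5 remains valid with this core. Lemma 6 covers the advance, Lemma 4 covers the postponement, and in all other steps the core stations have price 0 and are not chosen. The program is therefore executed $2^n-1\ge2^N$ times. The first flag station is emptied if and only if the machine accepts.

It remains to follow the method to optimality. After the last round, all levels are discharged and the spare unit is at $U_1$, whose price exceeds $A$. Every empty clock station has positive price, every full one has negative price, and every core station has price 0. The next pivot moves the spare unit to an empty core station.

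Now no move has positive gain, and every stock is below all breakpoints of its link. By Lemma 1(iii), production does not change again. The spare unit is too small to fill a core station.

Let $t$ be the period of the first flag station. The answer to (i) is yes exactly when the machine does not accept, and the answer to (ii) is yes exactly when it accepts. Since PSPACE is closed under complement, both questions are PSPACE-hard. □

## A numerical example

Take $n=2$ and no core, so that $A=32768$, $\Delta_1=400$ and $\Delta_2=40000$. Table 2 lists the prices in the left half between the steps of the first two rounds. A star marks a full station, and the spare unit is ignored. The right half has the opposite prices and the opposite states.

**Table 2.** Prices before each step

| $p(U_2)$ | $p(D_2)$ | $p(U_1)$ | $p(D_1)$ | Next step |
|---|---|---|---|---|
| $(A-3640)^*$ | $456-A$ | $(A-56)^*$ | $8-A$ | Advance at level 1 |
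| $(A-3648)^*$ | $448-A$ | $(A-64)^*$ | $(-A)^*$ | Postponement at level 1 |
| $(A-3576)^*$ | $520-A$ | $A+8$ | $(8-A)^*$ | Advance at level 2 |
| $(A-4096)^*$ | $(-A)^*$ | $1-A$ | $(A-1)^*$ | Recharging of level 1 |
| $(A-4096)^*$ | $(-A)^*$ | $(1-A)^*$ | $A-1$ | Postponement at level 2 |
| $A+456$ | $(456-A)^*$ | $(A-56)^*$ | $8-A$ | Advance at level 1 |

In the last row level 1 is back in its initial state, so its work must be repeated.

## Concluding remarks

The aggregate production model can be solved by a greedy pass in $O(T^2)$ time [5]. Even so, Dantzig's rule can take exponentially many pivots on it and can carry out any polynomial space computation along the way. The network of (P1) is outerplanar and has treewidth two, so both theorems also hold for minimum cost flow on those classes, with parallel arcs allowed.

Our starting solutions hold inventory and backorders in the same period, and the construction depends on this. Whether Dantzig's rule is polynomial on (P1) from every start without this feature remains open. The proofs also rely on exact comparison of gains, and we make no claim about partial pricing or other pivot rules.
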